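# The Storage–Computation–Communication Tradeoff of Cascaded Distributed Computing over a Star Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded MapReduce, each output function is evaluated by $s$ of the $K$ nodes. We study this task when the nodes communicate through an access point, the files are stored uncoded, and the functions are spread evenly over all $s$-subsets of nodes. For all $K$ and $s$, we determine the region of achievable storage, computation, upload and download loads, together with its Pareto-optimal surface. This extends the theorem of Yan, Tang, Tao and Huang, which is the case $s=1$. The region is achieved in one round using only XORs, while the converse allows any number of rounds with a fixed schedule. For $s=1$, a single scheme minimizes both upload and download for any given storage and computation loads. We prove that for $s=2$ this remains true if and only if $K\le14$, and that for $s\ge3$ it fails whenever $K\ge s+40s^{3/4}$.

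## I. Introduction

A MapReduce job [1] runs in three phases. The nodes map their stored files to *intermediate values* (IVs), shuffle the IVs among themselves, and reduce them to outputs. If the outputs are the input of another job, each of them should be available at several nodes. This leads to the *cascaded* model, in which every output function is reduced by $s$ nodes.

Li *et al.* [2] introduced *coded distributed computing* (CDC), which uses replicated files to shorten the shuffle. They found the optimal storage–communication tradeoff on a shared link for every $s$. In their model, the functions are assigned evenly to all $s$-subsets of nodes, and each node computes all IVs of its files. Ezzeldin *et al.* [3] observed that some of these computations can be omitted. Yan, Yang and Wigger [4] treated storage and computation as separate resources and found the resulting tradeoff for $s=1$.

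Wireless nodes usually communicate through an *access point* (AP), so upload and download must be counted separately. For this star network and $s=1$, Li *et al.* [5] found the optimal loads as functions of the storage. Yan, Tang, Tao and Huang [6] added the computation load and characterized the four-dimensional region. Both works show that the smallest upload and the smallest download can be attained together.

Later work on the cascaded model, such as [7]–[10], designs other function assignments for the shared link. These designs reduce the numbers of files and functions, and sometimes the load. They consider neither a separate computation budget nor a downlink.

This paper keeps the symmetric assignment of [2] and the four loads of [6]. *Its main result is the exact storage–computation–upload–download region of the star network for every $s$.* The scheme combines the grouping of [2], the selective computation of [4] and the chain coding of [6] with a binary multicast code. We derive closed forms for small and for large computation loads. We also show that the simultaneous optimality found in [5], [6] fails for every $s\ge2$ once $K$ is large enough, and we find the exact threshold for $s=2$.

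*Paper Organization:* The model is given in Section II and the results in Section III. Sections IV and V prove achievability and the converse, and Section VI concludes. The appendices derive the closed forms and treat simultaneous optimality.

*Notations:* We write $[n]=\{1,\dots,n\}$, $[m:n]=\{m,\dots,n\}$ and $x^+=\max\{x,0\}$. Bitwise XOR is $\oplus$, and $\operatorname{conv}$ is the convex hull. The collection of $i$-subsets of $[K]$ is $\mathbf\Omega_i$. For a sequence $x_1,\dots,x_K$, the function $\bar x(r)$ is its piecewise linear interpolation on $[1,K]$. We set $\binom nm=0$ unless $0\le m\le n$.

## II. System Model

Fix $K\ge2$, $s\in[K]$, and a positive multiple $Q$ of $\binom Ks$. There are $N$ files $w_1,\dots,w_N$ and $Q$ output functions
$$\phi_q=h_q(v_{q,1},\dots,v_{q,N}),\qquad v_{q,n}=f_{q,n}(w_n)\in\mathbb F_2^V .$$
Function $q$ must be evaluated by every node in a set $\mathcal S_q\in\mathbf\Omega_s$. The assignment is *symmetric*: each set in $\mathbf\Omega_s$ receives $Q/\binom Ks$ functions. Node $k$ therefore needs $\mathcal V_k=\{v_{q,n}:k\in\mathcal S_q,\ n\in[N]\}$.

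1) **Map Phase:** Node $k$ stores a set $\mathcal M_k$ of files and computes a set $\mathcal C_k$ of IVs of these files. Both sets are chosen independently of the data. The AP stores no files.

2) **Shuffle Phase:** There are finitely many rounds, with message lengths fixed in advance. In each round, node $k$ uploads a function of $\mathcal C_k$ and the earlier broadcasts. The AP then broadcasts to all nodes a function of the uploads received so far.

3) **Reduce Phase:** Node $k$ recovers $\mathcal V_k$ from $\mathcal C_k$ and the broadcasts, and evaluates its functions.

The map functions and the file size are arbitrary, so recovery must be correct for all values of the $NQ$ IVs.

**Definition 1 (Loads).** Suppose the nodes send $l_{\rm u}$ bits in total and the AP sends $l_{\rm d}$ bits. The storage load, computation load, upload and download are
$$r=\frac{\sum_k|\mathcal M_k|}{N},\qquad c=\frac{\sum_k|\mathcal C_k|}{NQ},\qquad L=\frac{l_{\rm u}}{NQV},\qquad D=\frac{l_{\rm d}}{NQV}.$$

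**Definition 2 (SCC Region and Tradeoff Surface).** A quadruple $(r,c,L,D)$ is *achievable* if, for every $\epsilon>0$ and all large $N,V$, some scheme has loads at most $r+\epsilon$, $c+\epsilon$, $L+\epsilon$ and $D+\epsilon$. These quadruples form the storage–computation–communication (SCC) region $\mathcal R$. Its coordinatewise minimal points form the optimal tradeoff surface $\mathcal O$.

**Definition 3 (Simultaneous Optimality).** For $1\le c\le r\le K$, let $L^*(r,c)$ and $D^*(r,c)$ be the least upload and the least download among the points of $\mathcal R$ with first coordinates $(r,c)$. The pair $(K,s)$ has *simultaneous optimality* if $(r,c,L^*(r,c),D^*(r,c))\in\mathcal R$ for all such $(r,c)$.

*Remark 1.* The model of [6] has $s=1$, $Q=K$ and one round. Since the AP can forward all uploads, $L^*(r,c)$ is also the optimal load when the nodes share a link directly.

## III. Main Results

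### A. A Toy Example

Let $K=4$, $s=2$ and $N=Q=6$. Each pair of nodes reduces one function. Each pair also stores one file, and both of its nodes compute all IVs of that file. The 36 IVs are of three kinds.

Six IVs are already known to both nodes that need them. Another 24 are missing at one such node. The coding of [6] delivers these with $12V$ bits of upload and $8V$ bits of download.

Each of the last six IVs is needed by two nodes $a,b$ and known to the other two. Call it $x_{ab}$, and assign one half of it to each node that knows it. Node 4 is assigned $x_{12}^4,x_{13}^4,x_{23}^4$ and uploads the $V$ bits
$$Y^4=(x_{12}^4\oplus x_{13}^4,\ \ x_{12}^4\oplus x_{23}^4).$$
Each of nodes 1, 2, 3 knows one of these halves, so $Y^4$ reveals the other two. The other nodes form $Y^1,Y^2,Y^3$ in the same way. The AP broadcasts $Y^1\oplus Y^2$, $Y^2\oplus Y^3$ and $Y^3\oplus Y^4$, from which every node obtains all four uploads.

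In total, $16V$ bits are uploaded and $11V$ are broadcast. Hence $(r,c,L,D)=(2,2,\frac49,\frac{11}{36})$.

### B. SCC Region and Optimal Tradeoff Surface

A file has *level* $i$ if it is stored at exactly $i$ nodes. An IV $v_{q,n}$ has *class* $m$ if exactly $m$ nodes of $\mathcal S_q$ do not store $w_n$. For any file of level $i$, the fraction of its IVs in class $m\in[0:s]$ is
$$p_i(m)=\binom{K-i}{m}\binom{i}{s-m}\Big/\binom Ks .$$
For $t\ge1$, put $g=\max\{s,m+t\}$ and
$$\ell_{\rm u}(m,t)=\frac{g-t}{g-1},\qquad \ell_{\rm d}(m,t)=\frac{g-t}{g},\tag{1}$$
with $0/0=0$. These will be the costs of a class-$m$ IV computed at $t$ nodes. For $i\in[K]$ and $\mathbf t=(t_0,\dots,t_s)\in[i]^{s+1}$, define
$$P_{i,\mathbf t}=\sum_{m=0}^s p_i(m)\,\big(i,\ t_m,\ \ell_{\rm u}(m,t_m),\ \ell_{\rm d}(m,t_m)\big).$$
For weights $\alpha,\beta,\lambda,\mu\ge0$, write $\Lambda(r,c,L,D)=\alpha r+\beta c+\lambda L+\mu D$ and
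$$J_m(t)=\beta t+\lambda\ell_{\rm u}(m,t)+\mu\ell_{\rm d}(m,t),\qquad F(i)=\sum_{m=0}^sp_i(m)\min_{t\in[i]}J_m(t).$$

**Theorem 1.** *In the model of Section II, for all $K\ge2$ and $s\in[K]$,*
$$\mathcal R=\operatorname{conv}\{P_{i,\mathbf t}:i\in[K],\ \mathbf t\in[i]^{s+1}\}+\mathbb R_{\ge0}^4 .\tag{2}$$
*Equivalently, $P\in\mathcal R$ if and only if, for all nonnegative weights,*
$$\Lambda(P)\ge\min_{i\in[K]}\{\alpha i+F(i)\}.\tag{3}$$
*For given weights, take the convex hull of the points $P_{i,\mathbf t}$ in which $i$ attains the minimum in (3), and $t_m$ minimizes $J_m$ on $[i]$ whenever $p_i(m)>0$. The surface $\mathcal O$ is the union of these hulls over all strictly positive weights.*

*Every point of $\mathcal R$ is achievable with one round and XOR coding.*

The minimizers of $J_m$ follow a threshold rule. Let $s\ge2$, and for $g\ge2$ set
$$\omega(g)=\frac{\lambda}{g-1}+\frac\mu g,\qquad \delta_g=\omega(g)-\omega(g+1)=\frac{\lambda}{g(g-1)}+\frac{\mu}{g(g+1)}.$$
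Then
$$J_m(t+1)-J_m(t)=\begin{cases}\beta-\omega(s),&t<s-m,\\ \beta-m\delta_{m+t},&t\ge s-m.\end{cases}\tag{4}$$
Since $m\delta_s\le s\delta_s\le\omega(s)$, these increments are nondecreasing in $t$. So it is optimal to raise $t$ until the increment becomes nonnegative or $t=i$.

Let $P_i=(i,c_i,L_i,D_i)$ be the point with $t_0=\min\{i,s\}$ and $t_m=i$ for all $m\ge1$. Thus
$$c_i=i-(i-s)\frac{\binom is}{\binom Ks},\qquad L_i=\sum_{m=1}^s\frac{m\,p_i(m)}{m+i-1},\qquad D_i=\sum_{m=1}^s\frac{m\,p_i(m)}{m+i}.$$
Also let $\pi_i=p_i(s)$ and $c_{\rm low}(r)=1+\frac{(s-1)(r-1)}{K-1}$.

**Corollary 1.** *Let $s\ge2$ and $1\le c\le r\le K$.*

1. *If $c\le c_{\rm low}(r)$, the optimal loads are attained together and equal*
$$L^*(r,c)=\frac{s-c}{s-1},\qquad D^*(r,c)=\frac{s-c}{s}+\frac{\max\{\bar\pi(r),\ c-sr/K\}}{s(s+1)}.$$
2. *If $s<K$, then $L^*(r,c)\ge\bar L(r)$ and $D^*(r,c)\ge\bar D(r)$. Each bound is tight if and only if $c\ge\bar c(r)$, and then the two are attained together.*

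Between these two regimes, upload and download can conflict.

**Theorem 2.** *In the model of Section II:*

1. *The pair $(K,2)$ has simultaneous optimality if and only if $K\le14$. For $3\le K\le14$, the points $(r,c,L^*,D^*)$ with $c_{\rm low}(r)\le c\le\bar c(r)$ form the triangles $\operatorname{conv}\{P_{i-1},P_i,P_K\}$, $i\in[2:K-1]$.*
2. *If $s\ge3$ and $K\ge s+40s^{3/4}$, then $(K,s)$ does not have simultaneous optimality.*

Theorem 1 is proved in Sections IV and V, Corollary 1 in Appendix A, and Theorem 2 in Appendix B.

*Remark 2 (Relation to [2], [4] and [6]).* For $s=1$,
$$P_i=\Big(i,\ i\big(1-\tfrac{i-1}K\big),\ \tfrac1i\big(1-\tfrac iK\big),\ \tfrac1{i+1}\big(1-\tfrac iK\big)\Big).$$
Here $t_0=1$ is always best, and $P_{i,(1,j)}$ lies on the segment $P_jP_K$. Thus (2) recovers [6, Theorem 1]. For general $s$, dropping $D$ extends the shared-link region of [4] to cascaded jobs. The function $\bar L$ is the cascaded tradeoff of [2], and Corollary 1 gives the least computation load that attains it.

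*Remark 3 (Size of the Conflict).* Take $K=16$, $s=2$ and $(r,c)=(3,\frac{53}{20})$. The points $\frac{13}{42}P_2+\frac23P_3+\frac1{42}P_{16}$ and $P_{3,(2,2,3)}$ have
$$(L,D)=\Big(\frac{13}{27},\frac{7969}{21600}\Big)\qquad\text{and}\qquad(L,D)=\Big(\frac{39}{80},\frac{7956}{21600}\Big).$$
Appendix B shows that neither pair can be improved in one load without worsening the other.

The gap here is small, and it is bounded in general. For $s\ge2$, every $P_{i,\mathbf t}$ satisfies $D\le L\le\frac s{s-1}D$. Hence $D^*$ can always be attained with upload at most $\frac s{s-1}L^*$.

## IV. Achievability

Running different schemes on disjoint groups of files achieves convex combinations of their loads. It therefore suffices to achieve each $P_{i,\mathbf t}$.

We assume that $i!\binom Ki$ divides $N$ and that $K!$ divides $V$. Otherwise, store and map the boundedly many leftover files at every node, and pad the IVs with zeros. The loads change by $o(1)$ as $N,V\to\infty$.

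### A. Binary Cascaded Coded Computing for the Star Network

1) *Map Phase:* Split the files into equal batches indexed by $\mathcal T\in\mathbf\Omega_i$, and store batch $\mathcal T$ at the nodes of $\mathcal T$.

Fix $\mathcal T$ and $\mathcal S\in\mathbf\Omega_s$, and let $m=|\mathcal S\setminus\mathcal T|$. Call $\mathcal A\subseteq\mathcal T$ *admissible* if
$$|\mathcal A|=t_m,\qquad|\mathcal A\cap\mathcal S|=\min\{t_m,s-m\}.$$
In other words, nodes that need an IV are the first to compute it. An admissible set satisfies
$$|\mathcal A\cup\mathcal S|=\max\{s,m+t_m\}.\tag{5}$$
The number of admissible sets is $\binom{s-m}{t_m}$ if $t_m\le s-m$, and $\binom{i-s+m}{t_m-s+m}$ otherwise. In both cases it divides $i!$. Split the batch into equal parts, one for each admissible $\mathcal A$. The nodes of $\mathcal A$ compute $v_{q,n}$ for every $w_n$ in that part and every $q$ with $\mathcal S_q=\mathcal S$.

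2) *Shuffle Phase:* The following is done for each $\mathcal G\subseteq[K]$ of size $g\ge2$ and each $d\in[g-1]$. Put $t=g-d$.

For a $d$-subset $\mathcal B$ of $\mathcal G$, let $x_{\mathcal B}$ be the concatenation of all $v_{q,n}$ that are computed by exactly the nodes of $\mathcal A=\mathcal G\setminus\mathcal B$ and satisfy $\mathcal S_q\setminus\mathcal A=\mathcal B$. The number of IVs with a given triple $(\mathcal T,\mathcal S,\mathcal A)$ is invariant under permutations of the nodes. Hence all $x_{\mathcal B}$ have the same length $\sigma$. Split $x_{\mathcal B}$ into $t$ equal segments $x_{\mathcal B}^k$, $k\in\mathcal G\setminus\mathcal B$.

For $k\in\mathcal G$ and a $(d-1)$-subset $\mathcal E$ of $\mathcal G\setminus\{k\}$, node $k$ can form
$$y_{\mathcal E}^k=\bigoplus_{l\in\mathcal G\setminus(\mathcal E\cup\{k\})}x_{\mathcal E\cup\{l\}}^k .\tag{6}$$
Let $k^\circ$ be the least element of $\mathcal G\setminus\{k\}$. Node $k$ uploads only
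$$Y^k=\big(y_{\mathcal E}^k:\ k^\circ\notin\mathcal E\big),$$
listed in a fixed order. Writing $\mathcal G=\{k_1,\dots,k_g\}$, the AP broadcasts
$$Y^{k_1}\oplus Y^{k_2},\quad Y^{k_2}\oplus Y^{k_3},\quad\dots,\quad Y^{k_{g-1}}\oplus Y^{k_g}.\tag{7}$$

3) *Reduce Phase:* Each node of $\mathcal G$ knows its own upload, so (7) gives it every $Y^k$.

It next restores the omitted sums, which exist only if $d\ge2$. For every $(d-2)$-subset $\mathcal E'$ of $\mathcal G\setminus\{k,k^\circ\}$,
$$\bigoplus_{l\in\mathcal G\setminus(\mathcal E'\cup\{k\})}y_{\mathcal E'\cup\{l\}}^k=0,\tag{8}$$
because each segment $x^k_{\mathcal E'\cup\{l,l'\}}$ occurs twice. All terms with $l\ne k^\circ$ belong to $Y^k$, so (8) yields $y^k_{\mathcal E'\cup\{k^\circ\}}$.

Now let $j\in\mathcal B$ and $k\in\mathcal G\setminus\mathcal B$. The sum $y^k_{\mathcal B\setminus\{j\}}$ contains $x^k_{\mathcal B}$. Its other terms are indexed by sets that do not contain $j$, so node $j$ has computed them and can cancel them. Thus node $j$ recovers every segment of $x_{\mathcal B}$. Every IV that a node needs but has not computed lies in one such $x_{\mathcal B}$, so the scheme is correct.

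*Remark 4 (Comparison with Earlier Schemes).* The groups and segments are those of [2]. Computing an IV at only some of the storing nodes follows [4], and (7) is the chain code of [6]. The sums (6) replace the Vandermonde combinations over an extension field used in [2]. In particular, the cascaded load of [2] is attained exactly by XORs. Identity (8) is the familiar fact that the boundary of a simplicial boundary vanishes. Omitting linearly dependent XORs is an idea used for caching in [12].

### B. Performance Analysis

1) *Storage Load:* Every file has level $i$, so $r=i$.

2) *Computation Load:* A fraction $p_i(m)$ of the IVs is computed $t_m$ times, so $c=\sum_mp_i(m)t_m$.

3) *Communication Load:* The pair $(\mathcal G,d)$ handles $\binom gd\sigma$ bits of IVs. Its total upload is
$$g\binom{g-2}{d-1}\frac\sigma t=\frac d{g-1}\binom gd\sigma ,$$
and its download is $(g-1)/g$ times this. Each IV bit therefore costs $\frac{g-t}{g-1}$ on the uplink and $\frac{g-t}g$ on the downlink. IVs with $\mathcal S_q\subseteq\mathcal A$ cost nothing. By (5), the costs are those in (1), so the scheme achieves $P_{i,\mathbf t}$.

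## V. Converse

Fix any scheme. It works for all values of the IVs, so we may take them independent and uniform. For $v=v_{q,n}$, let $\mathcal A_v$ be the set of nodes that compute $v$. This set is nonempty, since otherwise $v$ could not be recovered. Put
$$\mathcal B_v=\mathcal S_q\setminus\mathcal A_v,\qquad\mathcal G_v=\mathcal S_q\cup\mathcal A_v,$$
and let $t_v,d_v,g_v$ be the sizes of $\mathcal A_v,\mathcal B_v,\mathcal G_v$. Then $g_v=t_v+d_v$.

For one round, the next lemma follows from the data exchange bound of [11]. We give a proof that also covers several rounds. It uses the ordering argument of [12], [13] and the induction of [2].

**Lemma 1.** *With both sums taken over the IVs having $d_v\ge1$,*
$$l_{\rm u}\ge V\sum_v\frac{d_v}{g_v-1},\qquad l_{\rm d}\ge V\sum_v\frac{d_v}{g_v}.$$

*Proof.* For $\mathcal I\subseteq[K]$, let $U_{\mathcal I}$ consist of all IVs computed or needed by some node outside $\mathcal I$. These are the IVs with $\mathcal G_v\not\subseteq\mathcal I$.

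Let $X$ be either the list of all broadcasts or the list of all uploads. In both cases, $X$ and $\mathcal C_k$ determine $\mathcal V_k$. For $k\in\mathcal I$, the chain rule gives
$$\begin{aligned}H(X|U_{\mathcal I},\mathcal C_k)&=H(\mathcal V_k|U_{\mathcal I},\mathcal C_k)+H(X|U_{\mathcal I},\mathcal C_k,\mathcal V_k)\\&=V\,\big|\{v:k\in\mathcal B_v,\ \mathcal G_v\subseteq\mathcal I\}\big|+H(X|U_{\mathcal I\setminus\{k\}}).\end{aligned}\tag{9}$$

*Download.* Let $X$ be the broadcasts. Start from $\mathcal I=[K]$ and remove the nodes in some order. At each step, apply $H(X|U_{\mathcal I})\ge H(X|U_{\mathcal I},\mathcal C_k)$ and (9). It follows that $H(X)/V$ is at least the number of IVs for which the first node removed from $\mathcal G_v$ lies in $\mathcal B_v$. In a uniformly random order, this event has probability $d_v/g_v$. Averaging and using $l_{\rm d}\ge H(X)$ proves the second bound.

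*Upload.* Let $X=(X_1,X_2,\dots)$ list the uploads chronologically. Each $X_j$ is a function of the earlier uploads and the IVs computed by its sender. We claim that, for $|\mathcal I|\ge2$,
$$(|\mathcal I|-1)\,H(X|U_{\mathcal I})\ge\sum_{k\in\mathcal I}H(X|U_{\mathcal I},\mathcal C_k).\tag{10}$$
To see this, expand each entropy by the chain rule. If the sender of $X_j$ is outside $\mathcal I$, all terms belonging to $X_j$ vanish. Otherwise the sender's term on the right vanishes, and each of the other $|\mathcal I|-1$ terms is at most $H(X_j|X_1,\dots,X_{j-1},U_{\mathcal I})$.

We now prove by induction on $|\mathcal I|$ that
$$H(X|U_{\mathcal I})\ge V\sum_{v:\ d_v\ge1,\ \mathcal G_v\subseteq\mathcal I}\frac{d_v}{g_v-1}.$$
For $|\mathcal I|\le1$ the sum is empty. For larger $\mathcal I$, insert (9) and the induction hypothesis into (10). An IV in the sum contributes to the right side $V$ times
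$$d_v+(|\mathcal I|-g_v)\frac{d_v}{g_v-1}=(|\mathcal I|-1)\frac{d_v}{g_v-1}.$$
This completes the induction. Taking $\mathcal I=[K]$ gives the first bound. ∎

Consider a file of level $i$ and one of its IVs $v$ in class $m$. Then $t_v\in[i]$. The set $\mathcal G_v$ contains $\mathcal S_q$. It also contains $\mathcal A_v$ and $m$ nodes that do not store the file. Therefore
$$g_v\ge\max\{s,m+t_v\}.$$
For fixed $t\ge1$, both $\frac{g-t}{g-1}$ and $\frac{g-t}g$ are nondecreasing in $g\ge t$. By Lemma 1, the loads of the scheme are coordinatewise at least the average, over all IVs, of
$$\big(i,\ t_v,\ \ell_{\rm u}(m,t_v),\ \ell_{\rm d}(m,t_v)\big).\tag{11}$$

Fix one file. Whatever its storing set, class $m$ contains a fraction $p_i(m)$ of its IVs. Draw a uniformly random IV $v$ from each nonempty class $m$ and set $t_m=t_v$. For empty classes set $t_m=1$. The average of (11) over this file is then $\mathbb E[P_{i,\mathbf t}]$.

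Averaging over the files shows that the loads lie in the right side of (2). This set is closed, so it contains $\mathcal R$. Together with Section IV, this proves (2).

The minimum of $\Lambda$ over the points $P_{i,\mathbf t}$ is the right side of (3), so (3) follows by convex separation. Finally, a point of a polyhedron is coordinatewise minimal if and only if it minimizes a linear function with strictly positive coefficients [14]. The minimizers of such a function over (2) are the convex combinations of the minimizing points $P_{i,\mathbf t}$. This gives the description of $\mathcal O$ and completes the proof of Theorem 1. ∎

## VI. Conclusion

We determined the SCC region of cascaded computing over a star network under the symmetric function assignment, and showed that one round of XOR coding achieves it. For every $s\ge2$, the optimal upload and download are incompatible at some $(r,c)$ once $K$ is large enough. For $s=2$ this happens exactly when $K\ge15$.

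Two questions are left open. For $s\ge3$ and $s<K<s+40s^{3/4}$, Theorem 1 gives the region, but we have no closed-form criterion for simultaneous optimality. Also, our characterization does not cover a freely chosen function assignment, which can lower the load [7], [10].

## Appendix A. Proof of Corollary 1

By (2), it suffices to consider convex combinations of the points $P_{i,\mathbf t}$, which we call *mixtures*. Note that $\sum_mp_i(m)(s-m)=si/K$.

*Part 1.* In (1), we have $g-s=(t-s+m)^+$ and $t/g\ge1/(s+1)$. Hence
$$\ell_{\rm u}(m,t)\ge\frac{s-t}{s-1},\qquad \ell_{\rm d}(m,t)=\frac{s-t}s+\frac{t(g-s)}{sg}\ge\frac{s-t}s+\frac{(t-s+m)^+}{s(s+1)}.\tag{12}$$
The term $(t-s+m)^+$ is at least $t-(s-m)$, and at least the indicator of $m=s$. The sequence $\pi_i=\binom{K-i}s/\binom Ks$ is convex and nonincreasing. Averaging (12) thus gives the two stated expressions as lower bounds, evaluated at the storage and computation loads of the mixture. Both expressions are nonincreasing in these loads, so the bounds hold at $(r,c)$.

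For achievability, consider level distributions with mean $r$. Using the levels $\lfloor r\rfloor,\lceil r\rceil$ gives $\mathbb E\pi_i=\bar\pi(r)$. Using the levels $1,K$ gives $\mathbb E\pi_i=c_{\rm low}(r)-sr/K$. Some combination of the two therefore has
$$\mathbb E\pi_i=\max\{\bar\pi(r),\ c-sr/K\}.$$
With this distribution, mix vectors $\mathbf t$ satisfying $1\le t_m\le\max\{1,s-m\}$. The computation load can take any value in $[1,\ sr/K+\mathbb E\pi_i]$, including $c$. For these vectors, (12) holds with equality and $(t_m-s+m)^+$ is the indicator of $m=s$. So both bounds are attained.

*Part 2.* Take $(\lambda,\mu)=(1,0)$ for the upload or $(0,1)$ for the download. Order $K-1$ objects uniformly at random, $K-s$ of them marked, and let $M_i$ count the marked objects among the first $i$. Conditioning on a given reducer not storing the file shows that the load of $P_i$, for $i<K$, is
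$$\sum_{m\ge1}p_i(m)\,m\,\omega(m+i)=\frac sK(K-i)a_i,\qquad a_i=\mathbb E\,\omega(s+M_i).$$
The load of $P_K$ is zero.

The sequence $a_i$ is positive and strictly decreasing. It is also convex. Indeed, let $\xi,\xi'$ indicate whether objects $i+1,i+2$ are marked, and put $x=s+M_i$. By exchangeability and the convexity of $\omega$,
$$a_i-2a_{i+1}+a_{i+2}=\mathbb E[\omega(x)-\omega(x+\xi)-\omega(x+\xi')+\omega(x+\xi+\xi')]\ge0.$$
The second difference of $(K-i)a_i$ at $i\in[2:K-1]$ is
$$(K-i-1)(a_{i-1}-2a_i+a_{i+1})+2(a_{i-1}-a_i)>0,$$
where the first term is absent for $i=K-1$. Thus $L_i$ and $D_i$ are strictly decreasing and strictly convex.

At level $i$, the point $P_i$ has the least upload and the least download. Jensen's inequality now gives both lower bounds. Equality in either bound forces the mixture to have mean level $r$ and to use only the levels $\lfloor r\rfloor,\lceil r\rceil$. In the nonempty classes, it also forces $t_0\ge s$ and $t_m=i$ for $m\ge1$. Hence $c\ge\bar c(r)$. Conversely, mixing $P_{\lfloor r\rfloor}$ and $P_{\lceil r\rceil}$ attains both bounds with computation load $\bar c(r)$. ∎

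## Appendix B. Proof of Theorem 2

For $K=s=2$ we have $c_{\rm low}(r)=r$, so Corollary 1 applies. From now on, $2\le s<K$ and $(\lambda,\mu)\ne(0,0)$.

### A. Three Lemmas

**Lemma 2.** *Let $\alpha,\beta\ge0$ and $\lambda,\mu>0$. If two distinct mixtures with the same $(r,c)$ both minimize $\Lambda$ over $\mathcal R$, then simultaneous optimality fails.*

*Proof.* Every mixture satisfies $1\le c\le r\le K$. Both given points have $L\ge L^*(r,c)$ and $D\ge D^*(r,c)$. If $(r,c,L^*,D^*)$ were in $\mathcal R$, minimality would force both points to equal it. ∎

To locate the optimal levels, define
$$\psi(m,\eta)=\min_{j\in[0:\eta]}\{\beta j+m\,\omega(s+j)\},\qquad Z(i)=\frac1{K-i}\sum_{m:\,p_i(m)>0}p_i(m)\,\psi(m,i-s+m)$$
for $i\in[K-1]$. Here $\eta$ counts the storing nodes that do not need the IV, and $j$ of them compute it.

**Lemma 3.** *If $0\le\beta\le s\delta_s$, then $F(K)=\beta s$, and $F(i)=\beta si/K+(K-i)Z(i)$ for $i<K$. Moreover, for some $\alpha\ge0$, the minimizers of $\alpha i+F(i)$ are exactly $K$ and the minimizers of $Z$.*

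*Proof.* Since $\beta\le\omega(s)$, (4) allows us to restrict to $t\ge s-m$. Writing $t=s-m+j$ gives
$$J_m(t)=\beta(s-m)+\beta j+m\,\omega(s+j).$$
The definition of $\psi$ permits one extra choice, $(m,j)=(s,0)$, which would mean $t=0$. As $\beta\le s\delta_s$, it is no better than $j=1$. This proves the formulas for $F$.

Next, $J_m(t)\ge J_0(t)\ge\beta s$, so $Z(i)\ge\beta s/K$. Let $Z^*=\min_iZ(i)$ and $\alpha=Z^*-\beta s/K\ge0$. Then $\alpha K+F(K)=KZ^*$, and for $i<K$,
$$\alpha i+F(i)=KZ^*+(K-i)(Z(i)-Z^*).\qquad∎$$

**Lemma 4.** *Let $i\in[K-2]$ and $e=K-i$.*

1. *If $\beta<s\,\delta_{s+i}\,\dfrac{e(e-1)}{K(K-1)}$, then $Z(i+1)<Z(i)$.*
2. *If $\beta\ge(e-1)\,\delta_{i+1}$, then $Z(i+1)\ge Z(i)$.*

*Proof.* Fix $\mathcal S\in\mathbf\Omega_s$ and draw $\mathcal T\in\mathbf\Omega_i$ uniformly. Put
$$m=|\mathcal S\setminus\mathcal T|,\qquad\eta=|\mathcal T\setminus\mathcal S|,\qquad a=e-m=K-s-\eta .$$
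Then $eZ(i)=\mathbb E\,\psi(m,\eta)$. Adding a uniformly random new node to $\mathcal T$ gives
$$e(e-1)Z(i+1)=\mathbb E[m\,\psi(m-1,\eta)+a\,\psi(m,\eta+1)],$$
where terms with coefficient zero are omitted. By convexity of $\omega$,
$$\psi(m,\eta)-\psi(m,\eta+1)=(m\delta_{s+\eta}-\beta)^+.$$
With $\Theta=m\psi(m-1,\eta)-(m-1)\psi(m,\eta)$, we obtain
$$e(e-1)\big(Z(i+1)-Z(i)\big)=\mathbb E\big[\Theta-a(m\delta_{s+\eta}-\beta)^+\big].\tag{13}$$

We claim that $0\le\Theta\le\beta\eta$. For $m=0$ we have $\Theta=0$. For $m\ge1$ and every $j$,
$$m\big[\beta j+(m-1)\omega(s+j)\big]-(m-1)\big[\beta j+m\,\omega(s+j)\big]=\beta j.$$
Choosing $j$ optimal for $\psi(m,\eta)$ gives the upper bound. Choosing it optimal for $\psi(m-1,\eta)$ gives the lower bound.

Since $\eta\le i$, the right side of (13) is at most $\beta(K-s)-\delta_{s+i}\,\mathbb E[am]$. Counting pairs of nodes outside $\mathcal T$, one in $\mathcal S$ and one not, gives
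$$\mathbb E[am]=s(K-s)\frac{e(e-1)}{K(K-1)}.$$
This proves part 1.

For part 2, the subtracted term in (13) can be nonzero only if $a,m\ge1$. In that case $m\le e-1$ and $s+\eta=i+m\ge i+1$, so it vanishes by the hypothesis. The claim follows from $\Theta\ge0$. ∎

### B. The Case $s\ge3$

We find two extra computations that the uplink and the downlink rank in opposite orders. We then show that both are available at an optimal level.

*Step 1: Choice of weights.* Let $b$ be the least positive integer with $2b(4b+1)\ge s$. Set
$$\kappa=\Big\lceil\frac s{4b+1}\Big\rceil\le2b,\qquad g=\kappa(4b+1),\qquad g'=\kappa(4b+3).$$
Then $s\le g\le s+4b$ and $g+2\le g'\le s+8b$. If $b\ge2$, minimality gives $s>2(b-1)(4b-3)\ge8(b-1)^2$. So in all cases $b\le\sqrt s$ and $b+1\le s$. The hypothesis on $K$ then gives $K\ge g'+b$.

Direct expansion shows that
$$(b+1)g^2-bg'^2=\kappa^2,\qquad(b+1)g-bg'=\kappa(2b+1).$$
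Subtracting and adding these identities, and using $\kappa\le2b$, yields
$$\frac b{g(g-1)}>\frac{b+1}{g'(g'-1)},\qquad\frac b{g(g+1)}<\frac{b+1}{g'(g'+1)}.\tag{14}$$
We can therefore choose $\lambda,\mu>0$ such that $b\delta_g=(b+1)\delta_{g'}$. Let $\beta$ be this common value. Then $\beta\le s\delta_s$, and we take $\alpha$ from Lemma 3.

*Step 2: Location of an optimal level.* Let $i^*$ be the least minimizer of $Z$. We claim that
$$g'-b\le i^*\le K-b-1.\tag{15}$$
For $i\in[K-b-1:K-2]$, we have $(K-i-1)\delta_{i+1}\le b\delta_g=\beta$. Part 2 of Lemma 4 gives the upper bound.

For the lower bound, put $i_0=g'-b-1\le K-2$. It suffices to verify the hypothesis of part 1 of Lemma 4 at $i_0$, since it then holds at all smaller $i$. Let $\gamma=s+i_0\ge g'$. The quantity $x(x-1)\delta_x$ increases with $x$, so
$$\frac\beta{s\delta_\gamma}\le\theta:=\frac{(b+1)\gamma(\gamma-1)}{s\,g'(g'-1)}.$$
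Also $\frac{(K-i_0)(K-i_0-1)}{K(K-1)}\ge\big(1-\frac{i_0}{K-1}\big)^2$. Thus it is enough to show that
$$\theta<1\qquad\text{and}\qquad K>1+\frac{i_0}{1-\sqrt\theta}.\tag{16}$$

For $s\le18$, use $1/(1-\sqrt\theta)\le2/(1-\theta)$ and the following table.

| $s$ | $(b,g',i_0)$ | $\theta$ | Bound on $1+i_0/(1-\sqrt\theta)$ |
|---|---|---|---|
| 3 to 5 | $(1,7,5)$ | $\frac{(s+5)(s+4)}{21s}\le\frac89$ | 91 |
| 6 to 10 | $(1,14,12)$ | $\frac{(s+12)(s+11)}{91s}\le\frac23$ | 73 |
| 11 to 18 | $(2,22,19)$ | $\frac{(s+19)(s+18)}{154s}\le\frac23$ | 115 |

In each row, the last entry is less than $s+40s^{3/4}$.

For $s\ge19$, either $b=2$, or $b\ge3$ and $s>8(b-1)^2$. In both cases,
$$\frac{4(b+1)}s\le\frac23,\qquad b+1\le\sqrt s,\qquad7b\le s.$$
Since $\gamma\le2g'-2$, we have $\theta\le4(b+1)/s$. Hence $\sqrt\theta<5/6$ and $\sqrt\theta\le2s^{-1/4}$. As $i_0+1\le s+7b$,
$$1+\frac{i_0}{1-\sqrt\theta}\le(s+7b)(1+12s^{-1/4})\le s+7\sqrt s+24s^{3/4}<K.$$
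This proves (16), and hence (15).

*Step 3: Two minimizers.* By (15), the classes $b$ and $b+1$ are both nonempty at level $i^*$. By (4), the values $g-b$ and $g-b+1$ both minimize $J_b$, and the values $g'-b-1$ and $g'-b$ both minimize $J_{b+1}$. All four lie in $[i^*]$.

Take a minimizer $P=P_{i^*,\mathbf t}$ of $\Lambda$ with the smaller value in both classes. Mix it with the point obtained by raising $t_b$ by one, or with the point obtained by raising $t_{b+1}$ by one. For small $\epsilon>0$, this gives the two minimizers
$$P+\epsilon\Big(0,1,\frac{-b}{g(g-1)},\frac{-b}{g(g+1)}\Big),\qquad P+\epsilon\Big(0,1,\frac{-(b+1)}{g'(g'-1)},\frac{-(b+1)}{g'(g'+1)}\Big).$$
They are distinct by (14). Lemma 2 now proves part 2 of Theorem 2.

### C. The Case $s=2$

Here $\binom K2Z(i)$ is the minimum of
$$z(i;x,y)=i\big[\beta(x-2)+\omega(x)\big]+(K-i-1)\Big[\frac\beta2(y-2)+\omega(y)\Big]\tag{17}$$
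over $x\in[2:i+1]$ and $y\in[2:i+2]$. For $y\ge3$, the triple $(i;x,y)$ corresponds to $\mathbf t=(\min\{i,2\},x-1,y-2)$, and
$$\Lambda(P_{i,\mathbf t})-\Lambda(P_K)=(K-i)\Big(\frac{z(i;x,y)}{\binom K2}-\alpha-\frac{2\beta}K\Big).\tag{18}$$
The point $P_i$ has value $z_i=z(i;i+1,i+2)$. For $i\in[2:K-1]$,
$$z_i-z_{i-1}=\frac{K+2i-4}2(\beta-\beta_i),\qquad\beta_i=\frac{2\big[(i-1)\delta_i+(K-i-1)\delta_{i+1}\big]}{K+2i-4}.\tag{19}$$
The bracket in (19) lies between $(K-2)\delta_{i+1}$ and $(K-2)\delta_i$, so $\beta_i$ decreases with $i$. We also use
$$\frac{i-1}{i+1}\le\frac{\delta_{i+1}}{\delta_i}\le\frac i{i+2}.\tag{20}$$
In particular $\delta_2\le3\delta_3$, which gives $\beta_2\le2\delta_3$. Finally, $c_i=i-3\binom i3/\binom K2$ is strictly concave on $[K]$.

**Simultaneous optimality for $3\le K\le14$.** Let $0\le\beta\le2\delta_3$. We show that the minimum of (17) over all triples equals $\min_iz_i$.

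Take the least level $i$ at which the minimum is attained. Let $x,y$ be the largest minimizers of the two brackets in (17), and let $A,B$ be the values of those brackets. Then $B\le A$, since the second bracket may be evaluated at $x$. If $i=1$, then $(x,y)=(2,3)$, as required. So let $i\ge2$.

Suppose $y\le i+1$. Then $\beta>2\delta_{i+1}$, which forces $i\ge3$. By (20), $\beta>\delta_i$, so $x\le i$. The triple $(i-1;x,y)$ is then allowed, and its value is smaller by $A-B\ge0$. This contradicts the choice of $i$. Hence $y=i+2$ and $\beta\le2\delta_{i+1}$.

Suppose next that $x\le i$, so that $\beta>\delta_i$. Convexity of $\omega$ gives $A\ge(i-1)\delta_i+\omega(i+1)$. Therefore
$$z(i;x,i+2)-z(i-1;x,i+1)\ge(i-1)\delta_i+\frac{K-2i}2\beta-(K-i-1)\delta_{i+1}.$$
The right side is affine in $\beta\in[\delta_i,2\delta_{i+1}]$. At $\beta=2\delta_{i+1}$ it equals $(i-1)(\delta_i-\delta_{i+1})\ge0$. At $\beta=\delta_i$, by (20) and $K\le14$, it is at least
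$$\delta_i\,\frac{2i^2-4-K(i-2)}{2(i+2)}\ge\delta_i\,\frac{(i-3)(i-4)}{i+2}\ge0.$$
This again contradicts the choice of $i$. So $(x,y)=(i+1,i+2)$, as claimed.

Now take $\beta=\beta_i$ for any $i\in[2:K-1]$. By (19), $z_{i-1}=z_i$ is the minimum. By Lemma 3, the points $P_{i-1},P_i,P_K$ all minimize $\Lambda$ for a suitable $\alpha\ge0$. Applying this with $(\lambda,\mu)=(1,0)$ and with $(0,1)$ shows that every point of their triangle has $L=L^*(r,c)$ and $D=D^*(r,c)$.

Since $c_i$ is concave, the projections of these triangles tile the polygon $c_{\rm low}(r)\le c\le\bar c(r)$. Corollary 1 covers all other $(r,c)$.

**Failure for $K\ge15$.** As $\lambda,\mu>0$ vary, $\delta_4/\delta_3$ takes every value in $(\frac12,\frac35)$. Since $K\ge15$, we can arrange
$$\frac{\delta_4}{\delta_3}=\frac{K-2}{2(K-4)}.$$
Set $\beta=\delta_3$. Then $\beta=\beta_3$ by (19), and $2\delta_5<\beta<2\delta_4$.

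At levels 1 and 2, the minimum of (17) is $z_1$ and $z_2$, respectively. At every level $i\ge3$, it is attained by $x\in\{3,4\}$ and $y=5$. This minimum is nondecreasing in $i\ge3$, because the second bracket is at most the first. Also $z_1\ge z_2=z_3$ by (19). By Lemma 3, the four points
$$P_2,\qquad P_3,\qquad P_K,\qquad P'=P_{3,(2,2,3)}$$
all minimize $\Lambda$.

These points are affinely independent. Indeed, the projections of $P_2,P_3,P_K$ to the $(r,c)$-plane are not collinear, by strict concavity of $c_i$. Formulas (18) and (19), evaluated with $(\lambda,\mu)=(1,0)$, show that on the plane through these three points
$$\frac{\partial L}{\partial c}=-\frac{K}{6(K+2)}.$$
But $P_3-P'$ is a positive multiple of $(0,1,-\frac16,-\frac1{12})$, so $P'$ is not on that plane.

The convex hull of the four points is thus three-dimensional, and it contains two distinct points with the same $(r,c)$. Lemma 2 completes the proof. ∎
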